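\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\DeclareMathOperator{\opt}{opt}

\title{A Short Proof of Corrected Separability Conditions\\ for Optimal Decision Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dynamic programming finds optimal decision trees when the task is separable, so that each
subtree can be optimized on its own. Van der Linden, de Weerdt and Demirovi\'c state that
separability is equivalent to three conditions: Markovian costs and transitions, order
preservation, and anti-monotonicity. However, with the printed definitions both directions of
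this equivalence are false. We amend order preservation and prove the resulting equivalence in a
few lines, for arbitrary partial orders, combining operators and state-dependent constraints.
The proof varies one subtree at a time and obtains necessity from sets of at most two solutions.
It also determines exactly when the printed conditions suffice, which includes all five
application domains of the original paper.
\end{abstract}

\section{Introduction}
Dynamic programming (DP) methods for optimal decision trees discard a subtree as soon as it is
infeasible or dominated. Whether this is safe depends on the objective and the constraints.
Van der Linden, de Weerdt and Demirovi\'c~\cite{lwd}, LWD for short, call a task
\emph{separable} when subtrees can be optimized independently, and build their solver STreeD on
this notion. Their main result, Theorem~4.6, says that separability holds exactly when costs and
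transitions are Markovian, the combining operator preserves order, and the constraint is
anti-monotonic. Later work uses it to certify optimality~\cite{sogar}.

However, the printed statement cannot be proved. Improving a subtree may make the whole tree
infeasible, and none of the three conditions excludes this. In the other direction, the printed
order preservation forbids ties that do no harm.

We therefore ask for the correct equivalence and for its simplest proof. Fix all of a tree except
one subtree. The cost of the tree is then a function of one variable. Trying this function on one
solution gives anti-monotonicity, and trying it on two gives order preservation. Nothing else is
needed, because a solution fails to be optimal only by being infeasible or by losing to one other
solution.

In summary, we contribute 1) a short, self-contained proof of the separability theorem, with
order preservation amended and no restriction on the class of tasks; 2) counterexamples to both
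directions of the printed statement; and 3) the exact condition under which the printed
hypotheses imply separability.

After related work and preliminaries, Section~\ref{sec:framework} states the results and
compares them with the original. Appendix~\ref{app:proofs} contains the proofs, which rely on no
cited result.

\section{Related Work}
\paragraph{Monotonicity in dynamic programming}
Mitten~\cite{mitten} and Karp and Held~\cite{karp} identified monotonicity as the basis of
Bellman's principle of optimality~\cite{bellman}. Morin~\cite{morin} discusses the difference
between weak monotonicity, which yields the optimal values, and strict monotonicity, which makes
every part of an optimal solution optimal. \v{S}m\'id~\cite[Remark~9]{smid} separates the two by
taking a maximum, as we do in Example~\ref{ex:max}. Henig~\cite{henig} treats partially ordered
returns.

\paragraph{Pareto fronts}
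Geilen et al.~\cite{geilen} study operations that permit dominated points to be removed early,
including \emph{safe} constraints, for which improving a feasible point keeps it feasible. Theirs
is the closest precedent for our amendment. Saule and Giegerich~\cite{saule} establish Bellman's
principle for Pareto products of scoring schemes. Replacing the parts of a solution by optimal
ones, one at a time, is a standard argument; see, e.g., \cite{blasius}. Testing two-element sets
to force monotonicity is also known, e.g., from Legrand and Touati~\cite{legrand}.

\paragraph{Optimal decision trees}
Nijssen and Fromont~\cite{dl8} handle additive objectives under anti-monotonic constraints.
LWD~\cite{lwd} allow general operators and partial orders, and claim necessity as well.
He and Little~\cite{he} derive a DP recursion for trees from monotonicity.
Chatzis et al.~\cite{sogar} apply the theorem of LWD in its printed form.

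\paragraph{Summary}
That monotonicity suffices for DP is classical, and our tools are elementary. What we add is the
exact condition in the constrained setting of LWD, with a direct proof of both directions. We know
of no earlier correction of their theorem.

\section{Preliminaries}
\paragraph{Notation and problem definition}
We use the model of LWD (their Def.~4.1). It has finite sets $\mathcal F$ of features and
$\mathcal K$ of labels, a set $\mathcal S$ of states, and a set $\mathcal V$ of values. An
\emph{optimization task} $\langle g,t,\succ,\oplus,c,s_0\rangle$ consists of costs
$g(s,a)\in\mathcal V$ for $a\in\mathcal F\cup\mathcal K$, child states $s_1=t(s,f)$ and
$s_2=t(s,\bar f)$, a strict partial order $\succ$ (``dominates''), a binary operation $\oplus$ on
$\mathcal V$, a constraint $c(v,s)\in\{0,1\}$, and a root state $s_0$. The functions $g$ and $t$
are \emph{Markovian} if they depend on nothing but the state and the action. This is already part
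of the definition of a task, here as in LWD.

In state $s$, a leaf with label $k$ costs $g(s,k)$. A tree that branches on $f$, with subtrees of
cost $x$ in state $s_1$ and $y$ in state $s_2$, costs
\[
h_{s,f}(x,y)=(x\oplus y)\oplus g(s,f).
\]
We apply functions to sets elementwise, so $h_{s,f}(\Theta_1,\Theta_2)$ is the \emph{merge} of
LWD.

A value $v$ is \emph{feasible} in $s$ if $c(v,s)=1$; we omit the state when it is clear. Write
\[
v'\succ_s v \quad\text{if $v'$ is feasible in $s$ and $v'\succ v$},
\]
and $v'\succeq_s v$ if $v'$ is feasible in $s$ and dominates or equals $v$. The Pareto front
$\opt(\Theta,s)$ consists of the feasible $v\in\Theta$ for which no $v'\in\Theta$ has
$v'\succ_s v$. Its elements are called \emph{optimal} in $\Theta$. In a finite set, repeated
improvement must stop, so
\begin{equation}\label{eq:finite}
\text{every feasible $v\in\Theta$ has some $v^*\in\opt(\Theta,s)$ with $v^*\succeq_s v$.}
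\end{equation}

\paragraph{Dynamic programming}
The costs of the complete trees of depth $d$ form the sets
\[
\Theta(s,0)=\{g(s,k)\mid k\in\mathcal K\},\qquad
\Theta(s,d)=\bigcup_{f\in\mathcal F}h_{s,f}\bigl(\Theta(s_1,d-1),\Theta(s_2,d-1)\bigr).
\]
STreeD follows the same recursion, but keeps only the Pareto front at each stage:
\begin{equation}\label{eq:dp}
T(s,0)=\opt(\Theta(s,0),s),\qquad
T(s,d)=\opt\Bigl(\bigcup_{f\in\mathcal F}h_{s,f}\bigl(T(s_1,d-1),T(s_2,d-1)\bigr),s\Bigr).
\end{equation}

\section{Framework for separable objectives}\label{sec:framework}
We first describe how a subtree affects the tree around it and then state the main theorem. Its
consequence for STreeD, examples, and a comparison with the printed statement follow.

\subsection{Problem definition and notation}
Let $\mathcal V_s\subseteq\mathcal V$ be the values regarded as possible solutions in state $s$.
One may take all of $\mathcal V$, or only the costs of actual trees. We require only that
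$\mathcal V_s$ contains the leaf costs $g(s,k)$ and the sets
$h_{s,f}(\mathcal V_{s_1},\mathcal V_{s_2})$. The following notion is borrowed from the theory of
tree automata.

\begin{definition}[Context]
A \emph{step} is a map $h_{s,f}(\cdot,y):\mathcal V_{s_1}\to\mathcal V_s$ or
$h_{s,f}(x,\cdot):\mathcal V_{s_2}\to\mathcal V_s$, with a fixed \emph{sibling}
$y\in\mathcal V_{s_2}$ or $x\in\mathcal V_{s_1}$. A \emph{context}
$\varphi:\mathcal V_r\to\mathcal V_s$ is a composition of steps along a path from a descendant
state $r$ up to $s$.
\end{definition}

Thus $\varphi(v)$ is the cost of a tree in which one subtree costs $v$ and all other decisions
are fixed.

\subsection{Separability}
LWD define separability in words (their Def.~4.2): optimizing a subtree should require no outside
information except the branching decisions above it. Those decisions determine the state $r$, and
hence the front $\opt(\Theta,r)$ of any set $\Theta$ of candidates for the subtree. The
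requirement is that this front serves whatever the rest of the tree is. It can serve in two ways,
by retaining every optimal \emph{tree} or only every optimal \emph{value}. LWD identify trees with
their values, so we treat both.

\begin{definition}[Separable]\label{def:sep}
A task is \emph{separable} if, for every context $\varphi:\mathcal V_r\to\mathcal V_s$, finite
$\Theta\subseteq\mathcal V_r$ and $v\in\Theta$,
\[
\varphi(v)\in\opt(\varphi(\Theta),s)\ \Longrightarrow\ v\in\opt(\Theta,r).
\]
It is \emph{weakly separable} if $\opt(\varphi(\Theta),s)\subseteq\varphi(\opt(\Theta,r))$ for all
such $\varphi$ and $\Theta$.
\end{definition}

The first property implies the second. Prop.~\ref{prop:po} below shows that they agree with the
formal versions of separability that LWD use in their proofs.

\begin{definition}[Order preservation]\label{def:op}
The operator $\oplus$ \emph{preserves order} if, for every step
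$\varphi:\mathcal V_r\to\mathcal V_s$ and all $v,v'\in\mathcal V_r$,
\begin{equation}\label{eq:op}\tag{OP}
\varphi(v)\text{ is feasible and }v'\succ_r v\ \Longrightarrow\ \varphi(v')\succ_s\varphi(v).
\end{equation}
It \emph{weakly preserves order} if this holds with $\succeq$ in place of both occurrences
of~$\succ$.
\end{definition}

\begin{definition}[Anti-monotonic]\label{def:am}
The constraint $c$ is \emph{anti-monotonic} if, for every step
$\varphi:\mathcal V_r\to\mathcal V_s$ and all $v\in\mathcal V_r$,
\begin{equation}\label{eq:am}\tag{AM}
\varphi(v)\text{ is feasible}\ \Longrightarrow\ v\text{ is feasible}.
\end{equation}
\end{definition}

Def.~\ref{def:am} is equivalent to that of LWD. Def.~\ref{def:op} is the amended condition: it
concerns only feasible trees, and it requires the improved tree to be feasible too.

\begin{theorem}\label{th:main}
For every optimization task:
\begin{enumerate}
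\item[(a)] The task is separable if and only if $g$ and $t$ are Markovian, $\oplus$ preserves
order, and $c$ is anti-monotonic.
\item[(b)] The same equivalence holds with weak separability and weak order preservation.
\end{enumerate}
\end{theorem}

LWD use the principle of optimality in two forms. Their necessity argument starts from
\eqref{eq:parts} below, and their Def.~A.1 is \eqref{eq:po}.

\begin{proposition}\label{prop:po}
For $s\in\mathcal S$, $f\in\mathcal F$ and finite $\Theta_i\subseteq\mathcal V_{s_i}$, put
$h=h_{s,f}$ and $\theta_i=\opt(\Theta_i,s_i)$. A task is separable if and only if, for all such
choices and all $x\in\Theta_1$, $y\in\Theta_2$,
\begin{equation}\label{eq:parts}
h(x,y)\in\opt(h(\Theta_1,\Theta_2),s)\ \Longrightarrow\ x\in\theta_1\text{ and }y\in\theta_2.
\end{equation}
It is weakly separable if and only if, for all such choices,
\begin{equation}\label{eq:po}
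\opt(h(\Theta_1,\Theta_2),s)=\opt(h(\theta_1,\theta_2),s).
\end{equation}
\end{proposition}

\subsection{Dynamic programming formulation}
The guarantee for STreeD (Theorem~4.7 of LWD) needs only the weak notion.

\begin{theorem}\label{th:dp}
For a weakly separable task, $T(s,d)=\opt(\Theta(s,d),s)$ for all $s$ and $d$.
\end{theorem}

\subsection{Examples of separable optimization tasks}
Take vectors in $\mathbb R^m$ under addition, with $v'\succ v$ if $v'\le v$ coordinatewise and
$v'\ne v$. Impose upper bounds on some coordinates in which all costs are nonnegative, and let
$\mathcal V$ consist of the vectors that are nonnegative there. A step adds a fixed vector of
$\mathcal V$. It cannot repair a violated bound, so \eqref{eq:am} holds. It preserves $\succ$, and
lowering a feasible vector keeps it feasible, so \eqref{eq:op} holds.

After changing the sign of maximized objectives, this covers the five domains of LWD: accuracy,
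cost-sensitive classification, prescriptive policies, nonlinear metrics and group fairness. It
also covers the additive bi-objective task of~\cite{sogar}. The correction therefore leaves the
separability of these applications intact.

\subsection{Comparison to previous theory}
\paragraph{The printed conditions}
Defs.~4.4 and~4.5 of LWD quantify over solution sets $\Theta_1,\Theta_2$, which we take to be
arbitrary finite sets of possible solutions. As in their proof, we read $v_1\oplus v_2$ as the
merged value, including the branching cost.

Their Def.~4.5 says that a merged value with an infeasible part is never optimal. For singleton
sets, optimal means feasible, so this implies \eqref{eq:am}. The converse is immediate.

Their Def.~4.4 says, for either child, that if $v_1$ and $v_2$ are optimal in their sets and $v_1$
dominates $v_1'\in\Theta_1$, then $v_1\oplus v_2\succ v_1'\oplus v_2$. Optimal values are
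feasible, and feasible $v_1,v_2$ are optimal in $\{v_1,v_1'\}$ and $\{v_2\}$. Hence the definition
is equivalent to
\begin{equation}\label{eq:old}\tag{O}
v'\succ_r v\ \Longrightarrow\ \varphi(v')\succ\varphi(v)
\qquad\text{for every step $\varphi$ with a feasible sibling.}
\end{equation}
The printed theorem thus equates separability with \eqref{eq:old} and \eqref{eq:am}.

\paragraph{Why an amendment is unavoidable}
In the next examples smaller values are better and the constraint ignores the state. The operator
$\oplus$ is commutative and associative, and the branching cost is its neutral element, so our
reading of $v_1\oplus v_2$ plays no role.

\begin{example}[Not sufficient]\label{ex:mult}
Combine positive integers by multiplication, and call $v$ feasible if $4\nmid v$. Then
\eqref{eq:old} and \eqref{eq:am} hold. Take one feature and two labels, which cost $2$ and $3$ in
each child of the root and $7$ at the root itself. The trees of depth one cost $4,6,6,9$, so the
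optimum is $6$. STreeD keeps only the value $2$ in each child, forms the infeasible value $4$, and
returns $\emptyset$. Indeed, the best label for either leaf is the one that the other leaf does
not have. So Theorems~4.6 and~4.7 of LWD cannot both hold, however separability is defined.
\end{example}

\begin{example}[Not necessary for optimal values]\label{ex:max}
Combine nonnegative integers by $\max$, with no constraint. Order is weakly preserved, so
\eqref{eq:po} holds. If the leaf costs are $\{0,1\}$ in one child and $\{1\}$ in the other, then
$0\oplus1=1\oplus1$ violates \eqref{eq:old}.
\end{example}

\begin{example}[Not necessary for optimal trees]\label{ex:cap}
On $\{0,1,2,3\}$ let $x\oplus y=\min(x+y,3)$, call $v$ feasible if $v\le2$, and take leaf costs
$0,1,2$. A feasible sum is never capped, so \eqref{eq:op} and \eqref{eq:am} hold and the task is
separable. Yet $1\oplus2=2\oplus2$ violates \eqref{eq:old}.
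\end{example}

Restricting $\Theta_1,\Theta_2$ to the complete solution sets of the two children does not rescue
the printed statement, since Examples~\ref{ex:mult} and~\ref{ex:max} use only those sets. Our
necessity claim concerns all finite candidate sets: a task that violates our conditions may still
be solved correctly for particular leaf costs.

\paragraph{What remains of the printed statement}
The missing hypothesis is that, for every step~$\varphi$,
\begin{equation}\label{eq:safe}\tag{F}
\varphi(v)\text{ is feasible and }v'\succ_r v\ \Longrightarrow\ \varphi(v')\text{ is feasible}.
\end{equation}
It holds, for instance, whenever a value that dominates a feasible value is feasible.

\begin{corollary}\label{cor:old}
\leavevmode
\begin{enumerate}
\item[(i)] For a task that satisfies the printed conditions \eqref{eq:old} and \eqref{eq:am},
separability, weak separability and \eqref{eq:safe} are equivalent.
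\item[(ii)] A separable task satisfies \eqref{eq:am}, and it satisfies \eqref{eq:old} wherever
$\varphi(v)$ is feasible.
\item[(iii)] A task without a constraint is separable if and only if it satisfies the printed
conditions.
\end{enumerate}
\end{corollary}

\paragraph{The proofs}
LWD first reduce separability to \eqref{eq:po} by induction on the depth. They then argue two
inclusions between Pareto fronts, followed by the necessity of each condition. The gap in
sufficiency is in the first inclusion: an optimal value is shown to be undominated by
$h(\theta_1,\theta_2)$, but not to belong to that set. Our proof of Theorem~\ref{th:main} needs
neither the reduction nor any merge of two fronts. Part~(a) does not even use the finiteness of
$\Theta$ or the transitivity of $\succ$, and part~(b) uses them only through \eqref{eq:finite}.

\section{Conclusion}
A task is separable exactly when the subtrees of a feasible tree are feasible, and replacing one
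by a better feasible subtree gives a better feasible tree. Allowing ties characterizes the tasks
for which all optimal values are retained. Both facts follow by varying one subtree over at most
two candidates. For a new constraint, the printed conditions of LWD should be supplemented by a
check of \eqref{eq:safe}.

\appendix
\section{Proofs}\label{app:proofs}
Appendix~\ref{app:main} is the entire proof of the main theorem. The remaining subsections derive
its consequences.

\subsection{Proof of Theorem~\ref{th:main} about Conditions for Separability}\label{app:main}
Every task is Markovian by definition, so only \eqref{eq:op} and \eqref{eq:am} are at issue.

\begin{proof}[Proof of (a)]
\emph{Sufficient:} Both conditions extend from steps to contexts: if $\varphi(v)$ is feasible,
\eqref{eq:am} carries feasibility down the path, and then \eqref{eq:op} carries an improvement up
the path. Now let $v\in\Theta$ with $\varphi(v)$ optimal in $\varphi(\Theta)$. By \eqref{eq:am},
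$v$ is feasible. By \eqref{eq:op}, any $v'\in\Theta$ with $v'\succ_r v$ would give
$\varphi(v')\succ_s\varphi(v)$. So $v$ is optimal in $\Theta$.

\emph{Necessary:} Let $\varphi$ be a step with $\varphi(v)$ feasible. Separability for
$\Theta=\{v\}$ says that $v$ is feasible, which is \eqref{eq:am}. If $v'\succ_r v$, then $v$ is not
optimal in $\{v,v'\}$, so $\varphi(v)$ is not optimal in $\{\varphi(v),\varphi(v')\}$. Since
$\varphi(v)$ is feasible, this means $\varphi(v')\succ_s\varphi(v)$, which is \eqref{eq:op}.
\end{proof}

\begin{proof}[Proof of (b)]
\emph{Sufficient:} The conditions extend to contexts as in (a). Let $v\in\Theta$ with $\varphi(v)$
optimal in $\varphi(\Theta)$. Then $v$ is feasible, so \eqref{eq:finite} gives an optimal
$v^*\succeq_r v$. Hence $\varphi(v^*)\succeq_s\varphi(v)$, and optimality forces
$\varphi(v)=\varphi(v^*)$.

\emph{Necessary:} Let $\varphi$ be a step with $\varphi(v)$ feasible. By \eqref{eq:finite} and weak
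separability, every finite $\Theta\ni v$ has an optimal element $w$ with
$\varphi(w)\succeq_s\varphi(v)$. For $\Theta=\{v\}$ we get $w=v$, so $v$ is feasible. For
$\Theta=\{v,v'\}$ with $v'\succeq_r v$ we get $w=v'$, which is weak order preservation.
\end{proof}

\subsection{Proof of Prop.~\ref{prop:po} about the Principle of Optimality}
An optimal element stays optimal in any subset that contains it. Moreover, for finite $M$,
\begin{equation}\label{eq:between}
\opt(M,s)\subseteq N\subseteq M\ \Longrightarrow\ \opt(N,s)=\opt(M,s).
\end{equation}
The inclusion $\supseteq$ was just noted. For $v\in\opt(N,s)$, \eqref{eq:finite} gives
$v^*\in\opt(M,s)\subseteq N$ with $v^*\succeq_s v$, so $v=v^*$.

\begin{proof}
\emph{Sufficient:} When one of the sets $\Theta_i$ is a singleton, \eqref{eq:parts} gives
separability for steps, and \eqref{eq:po} gives weak separability for steps because
$\theta_i\subseteq\Theta_i$. The necessity arguments above use only steps. So the respective
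conditions of Theorem~\ref{th:main} hold, and that theorem applies.

\emph{Necessary:} Let $h(x,y)$ be optimal in $h(\Theta_1,\Theta_2)$, with $x\in\Theta_1$ and
$y\in\Theta_2$. It is then optimal in $h(\Theta_1,y)$ and in $h(x,\Theta_2)$, so separability gives
\eqref{eq:parts}. Weak separability gives $h(x,y)=h(x^*,y)$ for some $x^*\in\theta_1$. This value
is optimal in $h(x^*,\Theta_2)$, so it equals $h(x^*,y^*)$ for some $y^*\in\theta_2$. Now
\eqref{eq:between}, with $M=h(\Theta_1,\Theta_2)$ and $N=h(\theta_1,\theta_2)$, gives
\eqref{eq:po}.
\end{proof}

\subsection{Proof of Theorem~\ref{th:dp} about the Optimality of STreeD}
\begin{proof}
We use induction on $d$; the case $d=0$ is the definition of $T$. For $d>0$, let $M=\Theta(s,d)$
and let $N\subseteq M$ be the union in \eqref{eq:dp}. An optimal element of $M$ is optimal in
$h_{s,f}(\Theta(s_1,d-1),\Theta(s_2,d-1))$ for some $f$. By \eqref{eq:po} and the induction
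hypothesis it lies in $N$. So \eqref{eq:between} applies.
\end{proof}

If leaves are also allowed above depth $d$, add $\Theta(s,0)$ to both unions. The proof is
otherwise unchanged.

\subsection{Proof of Corollary~\ref{cor:old} about the Printed Conditions}
\begin{proof}
(i) Separability implies weak separability, which implies \eqref{eq:safe} by
Theorem~\ref{th:main}(b). Now assume \eqref{eq:safe}, let $\varphi$ be a step with $\varphi(v)$
feasible, and let $v'\succ_r v$. The sibling is feasible, by \eqref{eq:am} for the step that fixes
$v$ instead. So \eqref{eq:old} gives $\varphi(v')\succ\varphi(v)$, and \eqref{eq:safe} makes
$\varphi(v')$ feasible. This is \eqref{eq:op}, and Theorem~\ref{th:main}(a) gives separability.

(ii) This is contained in the necessity part of Theorem~\ref{th:main}(a).

(iii) When all values are feasible, \eqref{eq:old} and \eqref{eq:op} are the same condition.
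\end{proof}

\end{document}
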